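\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,a4wide,babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\DT}{\overline{D(T)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\PX}{\operatorname{Pr}_X}

\begin{document}

\title{Pointwise identification and gluing of monotone operators in locally convex spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that an operator in a locally convex space is maximal monotone of type (FPV) iff the closure of its domain is connected and its germ at each point of that closure is monotone, representable, and of negative-infimum type. Global monotonicity is part of the conclusion. We also determine exactly the sets on which Voisei's localized maximality criterion is valid, and we settle the questions left open with that criterion.
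\end{abstract}

\section{Introduction and preliminaries}

The purpose of this paper is to show that the maximal monotone operators of type (FPV), also called identifiable, can be recognized one point at a time in every locally convex space.

Voisei proved in \cite{V06} that an operator is maximal monotone iff it is representable and of negative-infimum (NI) type. He localized this criterion in \cite{V16}. By \cite[Theorem 19]{V16}, it holds inside $V\times X^*$ whenever $V$ is algebraically open. By \cite[Theorems 23, 25]{V16}, a monotone operator is identifiable iff it is (low-)representable and NI on every open convex set that meets its domain. Identifiability is now known to be strictly stronger than maximality: Yang \cite{Yang} disproved Rockafellar's sum conjecture, and Bo\c{t} \cite{Bot}, simplifying that construction, exhibited a maximal monotone operator in $c_0$ whose domain has a non-convex closure.

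We strengthen both localized results. Theorem \ref{sets} replaces algebraic openness by a weaker condition on $V$, which is also necessary. Our main result, Theorem \ref{main}, drops the assumption that the operator is monotone. It also replaces the NI condition on all open convex sets by two conditions at single points, in which no test set or test functional appears. The only global hypothesis left is connectedness. Consequently identifiable operators can be glued together, whereas maximal monotone operators cannot (Theorem \ref{c0}).

The closest earlier passages from local to global monotonicity that we know are those of Chieu, Lee, Mordukhovich, and Nghia \cite[Lemma 3.4]{CLMN}, for a convex domain, and of Khanh, Khoa, Mart\'inez-Legaz, and Mordukhovich \cite{KKMM}, for continuous maps on convex domains, operators on the line, and globally hypomonotone operators in Hilbert spaces. Our argument needs no segment inside the domain, no resolvent, and no completeness.

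Section 2 introduces the pointwise notions, and Section 3 proves the characterizations. Section 4 derives a sum theorem. Section 5 shows that no hypothesis can be omitted and answers Problems 1, 2, 4, and 5 of \cite[Section 5]{V16} (Problem 3 is covered by \cite[Theorem 9]{V16}). Section 6 lists some remaining questions.

\medskip

In what follows $X\ne\{0\}$ is a real Hausdorff locally convex space (LCS) with dual $X^*$. Topological terms in $X$ refer to a fixed locally convex topology $\tau$ for which every element of $X^*$ is continuous, and $\mathscr V(p)$ is the family of $\tau$-neighborhoods of $p$. The main case, and the one meant for Banach and Fr\'echet spaces $X$, is the original topology. A finer $\tau$ is used in Corollary \ref{typeD}. We write $(p,q]:=[p,q]\setminus\{p\}$, $\sigma_M$ for the support function of $M$, and $N_C$ for the normal cone to $C$.

On $Z:=X\times X^*$ set $c(x,x^*):=\la x,x^*\ra$ and $(x,x^*)\cdot(y,y^*):=\la x,y^*\ra+\la y,x^*\ra$. Let $\mathscr R$ be the class of proper convex $\sigma(Z,Z)$-lower semicontinuous functions $h\ge c$. An operator $T:X\rightrightarrows X^*$ is identified with its graph. Its domain is $D(T)$, its range is $R(T)$, and $T|_V:=T\cap(V\times X^*)$. Put
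\[
\varphi_T(z):=\sup_{w\in T}\,(z\cdot w-c(w)),\qquad \psi_T(z):=\sup_{w\in Z}\,(z\cdot w-\varphi_T(w)).
\]
Then
\begin{equation}\label{gap}
(\varphi_T-c)(x,x^*)=\sup\{\la x-a,a^*-x^*\ra\mid (a,a^*)\in T\},
\end{equation}
and $z$ is \emph{monotonically related} (m.r.) to $T$ iff $\varphi_T(z)\le c(z)$. If $S\subset T$ then $\psi_S\ge\psi_T$. By the biconjugate formula,
\begin{equation}\label{below}
h\in\mathscr R,\quad h=c\text{ on }T\quad\Longrightarrow\quad c\le h\le\psi_T.
\end{equation}
For $h\in\mathscr R$ the set $[h=c]$ is monotone, and $\psi_T\in\mathscr R$ for every non-empty monotone $T$ (see \cite[Section 1]{V16}).

We use the terminology of \cite{V16}. Let $V\subset X$ meet $D(T)$.
\begin{itemize}
\item $V$ \emph{identifies} $T$ if every $(x,x^*)\in V\times X^*$ that is m.r.\ to $T|_V$ lies in $T$. It \emph{locates} $T$ if every such point has $x\in D(T)$.
\item $T$ is \emph{$V$-NI} if $\varphi_{T|_V}\ge c$ on $V\times X^*$.
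\item $T$ is \emph{$V$-representable} if $T|_V=[h=c]\cap(V\times X^*)$ for some $h\in\mathscr R$.
\end{itemize}
The operator $T$ is \emph{identifiable} (\emph{locally-NI}) if it is identified by $V$ (is $V$-NI) for every open convex $V$ that meets $D(T)$. It is \emph{representable} if it is $X$-representable. It is \emph{low-representable} if, for each $(x,x^*)\in[\psi_T=c]$, it is $V$-representable for some $V\in\mathscr V(x)$. A non-empty monotone identifiable operator is maximal monotone, as $V=X$ shows.

\begin{theorem}[Voisei {\cite[Theorem 19]{V16}}]\label{old}
For $T:X\rightrightarrows X^*$ and $V\subset X$ with $V\cap D(T)\neq\emptyset$, consider:

\emph{(i)} $T|_V$ is monotone and $V$ identifies $T$;

\emph{(ii)} $T$ is $V$-representable and $V$ locates $T$;

\emph{(iii)} $T$ is $V$-representable and $V$-NI.

\noindent One always has \emph{(i)$\Rightarrow$(ii)$\Rightarrow$(iii)}. For algebraically open $V$ the three are equivalent.
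\end{theorem}

We also need Klee's form of the Tietze--Nakajima theorem.

\begin{theorem}[Klee \cite{Klee51}]\label{klee}
Let $S$ be a closed connected subset of a LCS. If each point of $S$ has a neighborhood $U$ such that $S\cap U$ is convex, then $S$ is convex.
\end{theorem}

\section{Definitions and properties}

\begin{definition}\rm
A set $V\subset X$ is \emph{radially accumulating} if, for all $x\in V$ and $u\in X$, there are $t_n>0$ with $t_n\to0$ and $x+t_nu\in V$.
\end{definition}

Algebraically open sets are radially accumulating, and they remain so after any countable set is deleted. The directional derivative argument in \cite[Theorem 19]{V16} extends to these sets.

\begin{lemma}\label{contact}
Let $V$ be radially accumulating and let $T$ be $V$-NI. If $z\in V\times X^*$ is m.r.\ to $T|_V$, then $\psi_{T|_V}(z)=c(z)$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_{T|_V}$, so that $\varphi(z)=c(z)$. Given $w\in Z$, choose $t_n\in(0,1)$ with $t_n\to0$ and $z+t_nw\in V\times X^*$. By convexity,
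\[
\varphi(z+w)-\varphi(z)\ge\frac{\varphi(z+t_nw)-\varphi(z)}{t_n}\ge\frac{c(z+t_nw)-c(z)}{t_n}\longrightarrow z\cdot w.
\]
Since $z\cdot z=2c(z)$, we get $z\cdot z'-\varphi(z')\le c(z)$ for all $z'\in Z$, with equality at $z'=z$.
\end{proof}

For $p\in\DT$ and $y\in X$ define
\[
\Phi_T(p,y):=\inf_{U\in\mathscr V(p)}\ \sup_{(a,a^*)\in T|_U}\la y-a,a^*\ra=\limsup_{a\to p,\ a^*\in Ta}\la y-a,a^*\ra,
\]
where $a=p$ is allowed. The expression $\la y-a,a^*\ra$ is affine in $y$, so
\begin{equation}\label{cvx}
\{y\in X\mid\Phi_T(p,y)<+\infty\}\ \text{ is convex}.
\end{equation}
By (\ref{gap}), for $V\in\mathscr V(p)$ and $(y,y^*)\in Z$,
\begin{equation}\label{cmp}
\Phi_T(p,y)\le(\varphi_{T|_V}-c)(y,y^*)+\la y-p,y^*\ra.
\end{equation}

\begin{definition}\label{germ}\rm
Let $T:X\rightrightarrows X^*$ and $p\in\DT$. We say that $T$ is
\begin{itemize}
\item \emph{monotone at $p$} if $T|_U$ is monotone for some $U\in\mathscr V(p)$;
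\item \emph{representable at $p$} if $Tp$ contains every $x^*$ such that $\psi_{T|_U}(p,x^*)\le\la p,x^*\ra$ for all $U\in\mathscr V(p)$;
\item \emph{NI at $p$} if both of the following hold:
\begin{itemize}
\item[(N1)] $\Phi_T(p,p)\ge0$;
\item[(N2)] $\max\{\Phi_T(p,p),\Phi_T(p,q)\}=+\infty$ whenever $q\ne p$ and $(p,q]\cap\DT=\emptyset$.
\end{itemize}
\end{itemize}
\end{definition}

For subdifferentials, inequalities like (N1) are familiar from Zagrodny's mean value theorem \cite{Zag}.

\begin{remark}\label{germs}\rm
Each of these properties depends only on $T|_W$, for an arbitrarily small $W\in\mathscr V(p)$. Indeed, $\psi_{T|_U}$ increases when $U$ shrinks. Also, if (N2) fails for $q$, then by (\ref{cvx}) it fails for every point of $(p,q]$.

If $T$ is $W$-representable for one $W\in\mathscr V(p)$, then $T$ is monotone at $p$ and, by (\ref{below}) applied to $T|_W$, representable at $p$. A monotone low-representable $T$ is representable at every $p\in\DT$: for $x^*$ as in Definition \ref{germ}, the choice $U=X$ gives $(p,x^*)\in[\psi_T=c]$, so such a $W$ exists.
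\end{remark}

\begin{lemma}\label{dom}
Let $V$ be open and convex, let $T|_V$ be non-empty and monotone, and let \emph{(N2)} hold at each point of $V\cap\DT$. Then $V\cap\PX(\operatorname{dom}\varphi_{T|_V})\subset\DT$, and $V\cap\DT$ is convex.
\end{lemma}

\begin{proof}
Suppose that $q\in V\setminus\DT$ and $\varphi_{T|_V}(q,q^*)<+\infty$. Take $(d,d^*)\in T|_V$, and let $p$ be the last point of $\DT$ on the segment from $d$ to $q$. Then $p\in V$, $p\ne q$, and $(p,q]\cap\DT=\emptyset$. Monotonicity gives $\varphi_{T|_V}(d,d^*)=\la d,d^*\ra$. By (\ref{cmp}), $\Phi_T(p,d)<+\infty$ and $\Phi_T(p,q)<+\infty$. By (\ref{cvx}), also $\Phi_T(p,p)<+\infty$. This contradicts (N2).

The convex set $V\cap\PX(\operatorname{dom}\varphi_{T|_V})$ contains $V\cap D(T)$, so $\overline{\operatorname{conv}}(V\cap D(T))\subset\DT$. Since $V$ is open, $V\cap\DT=V\cap\overline{\operatorname{conv}}(V\cap D(T))$, which is convex.
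\end{proof}

Problem 1 of \cite{V16} asks for a description of the operators that satisfy
\begin{equation}\label{C}
V\cap\PX[\varphi_{T|_V}<c]\subset\DT
\end{equation}
for every open convex $V$ that meets $D(T)$. We call this requirement \emph{condition} (C). Part (ii) below provides the description. The use of a thin tube and a large multiple of a functional is borrowed from the proofs that $\DT$ is convex in \cite[Theorem 44.2]{Simons} and \cite[Theorem 9]{V16}.

\begin{theorem}\label{NI}
Let $X$ be a LCS and let $T:X\rightrightarrows X^*$.

\emph{(i)} Let $p\in\DT$ and $W\in\mathscr V(p)$. If (\ref{C}) holds for every open convex $V$ with $p\in V\subset W$, then \emph{(N2)} holds at $p$. If $T$ is $V$-NI for all these $V$, then $T$ is NI at $p$.

\emph{(ii)} A monotone $T$ satisfies \emph{(C)} iff \emph{(N2)} holds at every point of $\DT$.

\emph{(iii)} A monotone $T$ is locally-NI iff it is NI at every point of $\DT$.
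\end{theorem}

\begin{proof}
(i) Suppose that (N2) fails for $q$. There are $M\ge0$ and an open convex $U$ with $p\in U\subset W$ such that $\la y-a,a^*\ra\le M$ for all $(a,a^*)\in T|_U$ and $y\in[p,q]$. Moving $q$ towards $p$, we may assume that $q\in U$. Choose $y^*\in X^*$ with $\la q-p,y^*\ra=2$. The open set
\[
O:=\{x\in U\mid\la q-x,y^*\ra>1\}\cup(U\setminus\DT)
\]
contains the compact set $[p,q]$. Hence $V:=[p,q]+U_0\subset O$ for some open convex $U_0\in\mathscr V(0)$. Every $(a,a^*)\in T|_V$ has $\la q-a,y^*\ra>1$, and therefore
\[
\la q-a,a^*-(M+1)y^*\ra\le-1.
\]
By (\ref{gap}), $q\in V\cap\PX[\varphi_{T|_V}<c]$, contrary to (\ref{C}).

If $T$ is $V$-NI for all the sets $V$ in question, then (\ref{C}) holds for them and $\varphi_{T|_V}(p,0)\ge0$. The infimum over $V$ gives (N1).

(ii), (iii) The direct implications follow from (i). Conversely, assume (N2) on $\DT$. Let $V$ be open and convex with $V\cap D(T)\ne\emptyset$, and let $z=(x,x^*)\in V\times X^*$. If $x\notin\DT$, then $\varphi_{T|_V}(z)=+\infty$ by Lemma \ref{dom}, which proves (C). If $x\in\DT$ and (N1) holds at $x$, then (\ref{cmp}) gives $(\varphi_{T|_V}-c)(z)\ge\Phi_T(x,x)\ge0$.
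\end{proof}

\section{Characterizations}

We first find all the sets for which the equivalence in Theorem \ref{old} is valid.

\begin{theorem}\label{sets}
For a non-empty subset $V$ of a LCS $X$, the following are equivalent:

\emph{(a)} $V$ is radially accumulating;

\emph{(b)} the three conditions of Theorem \ref{old} are equivalent for every $T$ with $V\cap D(T)\ne\emptyset$;

\emph{(c)} $V$ identifies every maximal monotone operator that it locates.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b) Let $T$ be $V$-NI, with $T|_V=[h=c]\cap(V\times X^*)$ for some $h\in\mathscr R$. Then $T|_V$ is monotone. If $z\in V\times X^*$ is m.r.\ to $T|_V$, then (\ref{below}) and Lemma \ref{contact} give $c(z)\le h(z)\le\psi_{T|_V}(z)=c(z)$. Thus $z\in T$.

(b)$\Rightarrow$(c) Maximal monotone operators are representable, by Theorem \ref{old} for the set $X$.

(c)$\Rightarrow$(a) If (a) fails, then after a rescaling there are $x\in V$ and $u\ne0$ with $x+tu\notin V$ for $0<t\le1$. Let
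\[
T:=\{(x+tu,a^*)\mid t\in\R,\ \la u,a^*\ra=t\}.
\]
Any $(y,y^*)$ that is m.r.\ to $\{x\}\times\{u\}^\perp\subset T|_V$ has $y\in x+\R u=D(T)$. So $V$ locates $T$. The same observation and the maximality of the identity of $\R$ show that $T$ is maximal monotone. Take $x^*$ with $\la u,x^*\ra=1$. For $(x+tu,a^*)\in T|_V$ we have $\la tu,a^*-x^*\ra=t(t-1)\ge0$. Thus $(x,x^*)\notin T$ is m.r.\ to $T|_V$, and (c) fails.
\end{proof}

The next result is the passage from local to global.

\begin{theorem}\label{global}
Let $X$ be a LCS and let $T:X\rightrightarrows X^*$ be monotone and NI at every point of $\DT$. If $\DT$ is connected, then $\DT$ is convex and $T$ is monotone and locally-NI.
\end{theorem}

\begin{proof}
By Lemma \ref{dom} and Theorem \ref{klee}, $\DT$ is convex. By Theorem \ref{NI}(iii), it remains to prove that each $(y,y^*)\in T$ is m.r.\ to $T$. Subtracting $y^*$ from the values of $T$ preserves the domain, monotonicity at a point, and (N1), which is all we shall use. So let $y^*=0$. We must show that the set
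\[
P:=\{a\in X\mid\la y-a,a^*\ra>0\text{ for some }a^*\in Ta\}
\]
is empty.

We claim that, if $W$ is open, $T|_W$ is monotone, and $0<\theta<1$, then
\begin{equation}\label{step}
a\in W\cap\overline P,\quad p:=(1-\theta)a+\theta y\in W\quad\Longrightarrow\quad p\in\overline P.
\end{equation}
Because $W$ is open and $p$ depends continuously on $a$, it is enough to treat $a\in W\cap P$. Let $a^*\in Ta$ satisfy $\la y-a,a^*\ra>0$. By convexity $p\in\DT$. So (N1) provides a net $(b_i,b_i^*)$ in $T|_W$ with $b_i\to p$ and $\liminf_i\la p-b_i,b_i^*\ra\ge0$. Since $T|_W$ is monotone,
\begin{align*}
\theta\la y-b_i,b_i^*\ra&=\la p-b_i,b_i^*\ra+(1-\theta)\la b_i-a,b_i^*\ra\\
&\ge\la p-b_i,b_i^*\ra+(1-\theta)\la b_i-a,a^*\ra.
\end{align*}
The lower limit of the last line is at least $(1-\theta)\theta\la y-a,a^*\ra>0$. Hence $b_i\in P$ eventually, and (\ref{step}) follows.

Suppose that $x\in P$. Let $s$ be the largest number in $[0,1]$ such that $a:=x+s(y-x)\in\overline P$. The operator $T$ is monotone at $a$, so (\ref{step}) gives
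\[
x+(s+\theta(1-s))(y-x)\in\overline P
\]
for small $\theta>0$. This forces $s=1$, that is, $y\in\overline P$. But $(y,0)\in T$ and $T$ is monotone at $y$, so some neighborhood of $y$ misses $P$. This contradiction shows that $P=\emptyset$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $X$ be a LCS and let $T:X\rightrightarrows X^*$ be any operator with non-empty graph. The following are equivalent:

\medskip
\emph{(i)} $T$ is monotone and identifiable;

\medskip
\emph{(ii)} $\DT$ is connected, and each $p\in\DT$ has a neighborhood $W$ such that $T$ is $W$-representable and is $V$-NI for every open convex $V$ with $p\in V\subset W$;

\medskip
\emph{(iii)} $\DT$ is connected, and $T$ is monotone, representable, and NI at each point of $\DT$.

\medskip
\noindent In that case $T$ is maximal monotone and $\DT$ is convex.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) By Theorem \ref{old}, $T$ is representable and locally-NI, so we can take $W=X$. By Theorem \ref{NI}(iii) and Lemma \ref{dom} with $V=X$, the set $\DT$ is convex.

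(ii)$\Rightarrow$(iii) This follows from Remark \ref{germs} and Theorem \ref{NI}(i).

(iii)$\Rightarrow$(i) By Theorem \ref{global}, $T$ is monotone and locally-NI. Let $V$ be open and convex with $V\cap D(T)\ne\emptyset$, and let $z=(x,x^*)\in V\times X^*$ be m.r.\ to $T|_V$. Lemma \ref{dom} gives $x\in\DT$. Hence every open convex $U$ with $x\in U\subset V$ meets $D(T)$. For such $U$, the operator $T$ is $U$-NI and $z$ is m.r.\ to $T|_U$, so $\psi_{T|_U}(z)=c(z)$ by Lemma \ref{contact}. These sets form a base of $\mathscr V(x)$. Therefore $\psi_{T|_U}(z)\le c(z)$ for all $U\in\mathscr V(x)$, and representability at $x$ yields $z\in T$.
\end{proof}

The sufficient conditions for identifiability in \cite[Theorems 23, 25]{V16} are special cases. Each of them implies that $T$ is monotone, low-representable, and locally-NI. Such a $T$ satisfies (iii), by Remark \ref{germs}, Theorem \ref{NI}, and Lemma \ref{dom}.

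\begin{corollary}[Gluing]\label{glue}
Let $X$ be a LCS and let $\DT$ be non-empty and connected. Suppose that, for each $p\in\DT$, there are $W\in\mathscr V(p)$ and a monotone identifiable $S$ with $T|_W=S|_W$. Then $T$ is maximal monotone and identifiable.
\end{corollary}

\begin{proof}
Each $S$ satisfies Theorem \ref{main}(iii). By Remark \ref{germs}, so does $T$.
\end{proof}

In a reflexive Banach space all maximal monotone operators are identifiable, by Rockafellar's sum theorem \cite{Rock} and \cite[Proposition 3.3]{FP}. There it is enough to assume in Corollary \ref{glue} that $T|_W$ is maximal monotone in $W\times X^*$, since any maximal monotone extension of $T|_W$ can serve as $S$.

Applied to inverses, Theorem \ref{main} gives a pointwise test for Gossez's type (D) that does not involve the bidual.

\begin{corollary}\label{typeD}
Let $E$ be a Banach space and let $T:E\rightrightarrows E^*$ be non-empty. Take $X=(E^*,w^*)$ and let $\tau$ be the norm topology. Then $T$ is maximal monotone of type (D) iff $T^{-1}$ satisfies Theorem \ref{main}\emph{(iii)}. In particular, a maximal monotone $T$ with norm-dense range is of type (D) iff
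\[
\limsup_{\|a^*-p^*\|\to0,\ (a,a^*)\in T}\la a,p^*-a^*\ra\ge0\quad\text{for every }p^*\in E^*.
\]
\end{corollary}

\begin{proof}
By definition, $T^{-1}$ is monotone and $\tau$-identifiable iff $T$ is maximal monotone of Fitzpatrick--Phelps type. For maximal monotone operators this type coincides with type (D); see \cite{BBWY}. In the last assertion $T^{-1}$ is representable, (N2) is vacuous, and the displayed condition is (N1).
\end{proof}

\section{Sums via the pointwise conditions}

Locally equicontinuous perturbations do not affect (N1) or (N2). This leads to a sum theorem in which the second operator need not be monotone and matters only on the closure of the domain of the first.

\begin{theorem}\label{sum}
Let $X$ be a LCS, let $A$ be non-empty, monotone, and identifiable, and put $F:=\overline{D(A)}$. Let $B:X\rightrightarrows X^*$ satisfy:

\emph{(a)} $Bx$ is non-empty, convex, and weak-star compact for each $x\in F$;

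\emph{(b)} $x\mapsto\sigma_{Bx}(u)$ is upper semicontinuous on $F$ for each $u\in X$;

\emph{(c)} each point of $F$ has a neighborhood $U$ such that $B(U\cap F)$ is equicontinuous.

\noindent If $A+B$ is monotone at each point of $F$, then $A+B$ is maximal monotone and identifiable.
\end{theorem}

\begin{proof}
Let $T:=A+B$, so that $\DT=F$. By Theorem \ref{main}, $F$ is convex and $A$ is NI at each $p\in F$. By (c), $\Phi_T(p,p)=\Phi_A(p,p)$, and $\Phi_T(p,q)=+\infty$ iff $\Phi_A(p,q)=+\infty$. So $T$ is NI at each point of $F$, and $T$ is monotone by Theorem \ref{global}.

Let $V$ be open and convex with $V\cap D(T)\ne\emptyset$, and let $(x,x^*)\in V\times X^*$ be m.r.\ to $T|_V$. Then $x\in F$ by Lemma \ref{dom}. Fix $(d_k,d_k^*)\in A$ and $\lambda_k\ge0$, $1\le k\le n$, with $\sum_k\lambda_k=1$. Put $d:=\sum_k\lambda_kd_k$. For small $t\in(0,1)$, the point $x_t:=(1-t)x+td$ lies in $V\cap F$.

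By (N1) there is a net $(a_i,a_i^*)$ in $A|_V$ with $a_i\to x_t$ and $\liminf_i\la x_t-a_i,a_i^*\ra\ge0$. Pick $b_i^*\in Ba_i$. Since $(x,x^*)$ is m.r.\ to $T|_V$ and $A$ is monotone,
\[
\la x_t-a_i,a_i^*\ra\le(1-t)\la x-a_i,x^*-b_i^*\ra+t\sum_k\lambda_k\la d_k-a_i,d_k^*\ra.
\]
Here $x-a_i=(x_t-a_i)+t(x-d)$, and $\la x_t-a_i,b_i^*\ra\to0$ by (c). Passing to the limit with (b) and dividing by $t$, we get
\[
0\le(1-t)\big(\la x-d,x^*\ra+\sigma_{Bx_t}(d-x)\big)+\sum_k\lambda_k\la d_k-x_t,d_k^*\ra.
\]
Letting $t\downarrow0$ and using (b) again gives
\[
0\le\max_{b^*\in Bx}\sum_k\lambda_k\la x-d_k,x^*-b^*-d_k^*\ra.
\]
The weights are arbitrary. Hence the compact convex set
\[
\{(\la x-d_k,x^*-b^*-d_k^*\ra)_{k\le n}\mid b^*\in Bx\}
\]
cannot be strictly separated from $\R^n_+$, so it meets $\R_+^n$. By the finite intersection property in $Bx$, there is one $b^*\in Bx$ such that $(x,x^*-b^*)$ is m.r.\ to all of $A$. As $A$ is maximal monotone, $x^*\in Ax+Bx$.
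\end{proof}

\begin{corollary}
Let $X$ be a LCS with its original topology and let $A$ be non-empty, monotone, and identifiable. Let $B$ be maximal monotone with $\overline{D(A)}\subset D(B)$, and assume \emph{(c)} of Theorem \ref{sum}. Then $A+B$ is maximal monotone and identifiable.
\end{corollary}

\begin{proof}
The values of $B$ are convex and weak-star closed, so (c) gives (a). Let $x_i\to x$ in $\overline{D(A)}$ and $b_i^*\in Bx_i$. By (c), $\la x_i-x,b_i^*\ra\to0$, and every subnet of $(b_i^*)$ has a weak-star cluster point $b^*$. Then $(x,b^*)$ is m.r.\ to $B$, so $b^*\in Bx$. This gives (b).
\end{proof}

The corollary extends to all locally convex spaces Yao's Banach space theorem \cite{Yao} on the sum of an operator of type (FPV) and a maximal monotone operator with full domain. For other constraint qualifications in Banach spaces see \cite{BY}.

\section{Sharpness via two constructions}

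\begin{remark}\label{easy}\rm
Let $X=\R$. Among the requirements in Theorem \ref{main}(iii), the operator $\{0,1\}\times\R$ violates only connectedness, $\R\times\R$ violates only monotonicity, and $(\R\setminus\{0\})\times\{0\}$ violates only representability at $0$. The last operator is $\R$-NI but is not located by $\R$.
\end{remark}

We now show that each of (N1) and (N2) can be the only requirement that fails, even for a maximal monotone operator.

The first construction uses the block form, due to Yang \cite{Yang}, of Gossez's triangular operator \cite{Gossez}, together with Yang's idea of a Lipschitz curve whose endpoint is not summable. The function $\theta$ below and the maximality argument follow Bo\c{t} \cite{Bot}. What we add is one block of the opposite sign. It supplies a second free parameter and allows the domain to be dense.

Let $I:=\N_0\times\N$ and $X:=\R\times c_0(I)$, a space isomorphic to $c_0$. Fix signs $\varepsilon_j=\pm1$, $j\in\N_0$. Define $s:\ell_1(I)\to\ell_1(\N_0)$ and $L:\ell_1(I)\to c_0(I)$ by
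\[
(sy)_j:=\sum_ny_{j,n},\qquad(Ly)_{j,n}:=\varepsilon_j\Big(y_{j,n}+2\sum_{k>n}y_{j,k}\Big).
\]
The map $s$ is onto, and expanding the absolutely convergent sums gives
\begin{equation}\label{L}
\la Ly,y'\ra+\la Ly',y\ra=2\sum_j\varepsilon_j(sy)_j(sy')_j.
\end{equation}
For a non-empty $\Gamma\subset\R\times\R\times\ell_1(\N_0)$ let
\[
T_\Gamma:=\{((t,Ly),(t^*,y))\mid(t,t^*,sy)\in\Gamma\},\qquad Q(t,t^*,v):=tt^*+\sum_j\varepsilon_jv_j^2.
\]
By (\ref{L}),
\begin{equation}\label{Q}
c((t,Ly),(t^*,y))=Q(t,t^*,sy).
\end{equation}

\begin{lemma}\label{lift}
A point $z=((t,x),(t^*,y))$ is m.r.\ to $T_\Gamma$ iff $x=Ly$ and $Q((t,t^*,sy)-\gamma)\ge0$ for all $\gamma\in\Gamma$. If every real number is the first coordinate of a point of $\Gamma$, then $D(T_\Gamma)$ is dense.
\end{lemma}

\begin{proof}
An element of $c_0(I)$ that annihilates $\ker s$ is constant on each $\{j\}\times\N$, so it is zero.

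Let $z$ be m.r.\ to $T_\Gamma$. Take $w\in T_\Gamma$ and $k\in\ker s$, and put $\kappa:=((0,Lk),(0,k))$. Then $w+\lambda\kappa\in T_\Gamma$ for all $\lambda\in\R$, and by (\ref{L})
\[
0\le c(z-w-\lambda\kappa)=c(z-w)-\lambda\la x-Ly,k\ra.
\]
Thus $x-Ly$ annihilates $\ker s$, and $x=Ly$. The equivalence now follows from (\ref{Q}) and the surjectivity of $s$.

For the last assertion it is enough to show that $L(\ker s)$ is dense in $c_0(I)$. If $y\in\ell_1(I)$ annihilates it, then $Ly$ annihilates $\ker s$ by (\ref{L}), so $Ly=0$. Subtracting consecutive coordinates gives $y_{j,n}+y_{j,n+1}=0$. Since $y$ is summable, $y=0$.
\end{proof}

Below $\|\cdot\|$ is the norm of $\ell_2=\ell_2(\N)$. Fix a $\frac12$-Lipschitz map $g:[0,\infty)\to\ell_2$ with
\[
g(0)\notin\ell_1,\qquad g(\rho)\in\ell_1\quad(\rho>0).
\]
To obtain one, choose $g(0)\in\ell_2\setminus\ell_1$ and, for $n\ge0$, a finitely supported $g(2^{-n})$ within $2^{-n-3}$ of $g(0)$. Interpolate affinely, and keep $g$ constant on $[1,\infty)$.

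\begin{theorem}\label{c0}
On $X=\R\times c_0(I)$, with first coordinate $t$, there are maximal monotone operators $T_0,T_1$ with dense domains that coincide on $V:=[\,|t|<1]$ and have the following properties.

\emph{(i)} $T_0$ satisfies \emph{(C)}, and \emph{(N2)} at every point, but $T_0$ is not $V$-NI.

\emph{(ii)} The operator equal to $T_0$ on $[t<1]$ and to $T_1$ on $[t>-1]$ is not monotone.
\end{theorem}

\begin{proof}
Take $\varepsilon_0=1$ and $\varepsilon_j=-1$ for $j\ge1$. Write $v=(r,h)\in\R\times\ell_1(\N)$, so that $Q=tt^*+r^2-\|h\|^2$. Fix $e\in\ell_1(\N)$ with $\|e\|=\frac12$. For $i=0,1$ set
\begin{gather*}
\theta(t):=\operatorname{sgn}(t)(|t|-1)^+,\qquad m(t,r):=\max\{|\theta(t)|,|\theta(r)|\},\\
G_i(t,r):=g(m(t,r))+i\,(1-|r|)^+e,\\
\Gamma_i:=\{(t,\theta(t),r,G_i(t,r))\mid m(t,r)>0\},\qquad T_i:=T_{\Gamma_i}.
\end{gather*}
Since $m(t,2)>0$ for all $t$, the domains are dense by Lemma \ref{lift}. The function $\theta$ is non-decreasing and $1$-Lipschitz, so
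\begin{align*}
\|G_i(t,r)-G_i(t',r')\|^2&\le\max\{|\theta(t)-\theta(t')|,|r-r'|\}^2\\
&\le(t-t')(\theta(t)-\theta(t'))+(r-r')^2.
\end{align*}
Thus $T_i$ is monotone by (\ref{Q}).

For maximality, let $\gamma=(t,t^*,r,h)$, with $h\in\ell_1$, satisfy $Q(\gamma-\gamma')\ge0$ for all $\gamma'\in\Gamma_i$. By Lemma \ref{lift} it suffices to show that $\gamma\in\Gamma_i$. Using the points $\gamma'$ with the same $r$, we get
\begin{equation}\label{test}
(t-t')(t^*-\theta(t'))\ge\|h-G_i(t',r)\|^2\quad\text{whenever }m(t',r)>0.
\end{equation}
Suppose that $m(t,r)=0$. Then $|t|\le1$ and $G_i(\pm1,r)=G_i(t,r)\notin\ell_1$. Letting $t'\downarrow1$ and $t'\uparrow-1$ in (\ref{test}) gives $(t-1)t^*>0$ and $(t+1)t^*>0$, which is impossible. Hence $m(t,r)>0$. Now $t'=t$ gives $h=G_i(t,r)$. Dividing $(t-t')(t^*-\theta(t'))\ge0$ by $|t-t'|$ and letting $t'\to t$ from both sides gives $t^*=\theta(t)$. So $\gamma\in\Gamma_i$.

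For both values of $i$, the points of $\Gamma_i$ with $|t|<1$ are the points $\gamma'=(t,0,r,g(|r|-1))$ with $|r|>1$. Hence $T_0|_V=T_1|_V$.

(i) Conditions (C) and (N2) hold because the domain is dense. For $\gamma=(0,0,0,g(1))$ and $\gamma'$ as just described,
\[
Q(\gamma-\gamma')\ge r^2-\tfrac14(|r|-2)^2\ge\tfrac34.
\]
If $sy=(0,g(1))$, then $z=((0,Ly),(0,y))\in V\times X^*$ has $(\varphi_{T_0|_V}-c)(z)\le-\frac34$.

(ii) For $\delta>0$ we have $(-1-\delta,-\delta,0,g(\delta))\in\Gamma_0$ and $(1+\delta,\delta,0,g(\delta)+e)\in\Gamma_1$. The value of $Q$ at their difference is $4\delta(1+\delta)-\frac14$, which is negative for small $\delta$.
\end{proof}

By (i), condition (C) does not imply locally-NI for maximal monotone operators in Banach spaces. This completes the answer to Problem 1 of \cite{V16}. Together with Remark \ref{easy}, it also shows that both converses in Problem 2 are false: (\ref{C}) does not imply $V$-NI, and $V$-NI does not imply that $V$ locates $T$. By (ii), one cannot replace ``monotone identifiable'' by ``maximal monotone'' in Corollary \ref{glue}. The glued operator may even fail to be monotone.

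\begin{remark}\rm
Problem 5 of \cite{V16} asks whether $T+N_C$ is maximal monotone when $C$ is closed and convex, $D(T)\cap\operatorname{int}C\ne\emptyset$, and $T$ is $C$-representable. A variant of \cite[Corollary 5]{Bot} shows that it need not be, even if $T$ is also $C$-NI.

Take all $\varepsilon_j=-1$, $\Gamma=\{(t,t,(0,g(|t|)))\mid t\ne0\}$, $T=T_\Gamma$, and $C=[t\le0]$. Then $T$ is monotone. By Lemma \ref{lift}, a point of $C\times X^*$ that is m.r.\ to $T|_C$ corresponds to a triple $(t,t^*,v)$ with
\[
(t-t')(t^*-t')\ge\|v-(0,g(-t'))\|_{\ell_2(\N_0)}^2\quad(t'<0).
\]
The case $t=0$ would give $v=(0,g(0))$, which is not summable. For $t<0$ we get $(t,t^*,v)\in\Gamma$, as after (\ref{test}). So $C$ identifies $T$, and $T$ is $C$-representable and $C$-NI by Theorem \ref{old}. However, $T+N_C=T|_C\subsetneq T$.
\end{remark}

The second construction rests on Klee's discovery \cite{Klee63} of closed convex sets without support points in $\R^\N$; we give such a set explicitly. The link between support points and the maximality of normal cones is studied in \cite{V19}.

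\begin{theorem}\label{frechet}
Every non-normable Fr\'echet space $X$ has a closed convex cone $K$ and a functional $f\in X^*$ with the following properties.

\emph{(i)} $N_K$ is maximal monotone and satisfies \emph{(N1)} at each point of $K$.

\emph{(ii)} $V:=[f>0]$ meets $K$ and does not locate $N_K$, although $\overline V$ identifies $N_K$.

\emph{(iii)} For $H:=[f\ge1]$ we have $K\cap\operatorname{int}H\ne\emptyset$, but $N_K+N_H$ is not maximal monotone.
\end{theorem}

\begin{proof}
Start from $\rho_0:=0$ on $\R^0$ and define, for $n\ge1$,
\[
\Omega_n:=\{(v,\alpha)\in\R^{n-1}\times\R\mid\alpha>\rho_{n-1}(v)\},\qquad\rho_n(v,\alpha):=\frac1{\alpha-\rho_{n-1}(v)}\ \text{ on }\Omega_n,
\]
with $\rho_n:=+\infty$ off $\Omega_n$. By induction, $\Omega_n$ is non-empty, open, and convex, and $\rho_n$ is convex, continuous on $\Omega_n$, and lower semicontinuous. For the last property, note that $[\rho_n\le\beta]=\{(v,\alpha)\mid\alpha\ge\rho_{n-1}(v)+1/\beta\}$ for $\beta>0$. Hence
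\[
S:=\{v\in\R^\N\mid v_{n+1}\ge\rho_n(v_1,\dots,v_n)\text{ for all }n\ge1\}
\]
is closed and convex, and $0\notin S$. A sequence lies in $S$ iff $(v_1,\dots,v_n)\in\Omega_n$ for all $n$. Since $\Omega_{n+1}$ projects onto $\Omega_n$, the projection of $S$ on the first $n$ coordinates is $\Omega_n$.

Let $K_0\subset\R\times\R^\N$ be the closure of $\{(t,tv)\mid t>0,\ v\in S\}$. Because $S$ is closed, taking the closure adds only points with $t=0$. By Eidelheit's theorem \cite{Eid}, a non-normable Fr\'echet space has a quotient isomorphic to $\R^\N$. So there is a continuous open linear surjection $\pi:X\to\R\times\R^\N$. Let $f$ be its first coordinate and let $K:=\pi^{-1}(K_0)$.

Let $x^*\in N_K(x)$ with $f(x)>0$. Then $x^*$ vanishes on $\ker\pi$, so $x^*=\ell\circ\pi$ for a continuous linear functional $\ell$. This functional depends only on the first $n+1$ coordinates, for some $n\ge1$. It attains a maximum on the open set $\{(t,tv)\mid t>0,\ v\in\Omega_n\}$, so $\ell=0$. Therefore
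\begin{equation}\label{flat}
N_K|_V=(K\cap V)\times\{0\}.
\end{equation}

(i) Let $K^\circ:=N_K(0)$. If $(x,x^*)$ is m.r.\ to $K\times\{0\}$, then $x^*\in K^\circ$ and $\la x,x^*\ra\ge0$. If it is also m.r.\ to $\{0\}\times K^\circ$, then $x\in K^{\circ\circ}=K$, and so $x^*\in N_K(x)$. This proves maximality. For (N1), take $a=p$ in the definition of $\Phi_{N_K}(p,p)$.

(ii) Choose $x$ with $\pi x=(1,0)$. Then $x\in H\setminus K$, and $(x,0)$ is m.r.\ to $N_K|_V$ by (\ref{flat}). The set $\overline V$ identifies $N_K$ because it contains $K$.

(iii) The cone $K$ meets $V$, so it meets $\operatorname{int}H$. By (\ref{flat}), $N_K+N_H=N_H|_K$, which is a proper subset of $N_H$.
\end{proof}

By Theorem \ref{main}, (N2) is the only requirement that fails for $N_K$. Part (ii) gives a negative answer to Problem 4 of \cite{V16}, which asks whether $V$ must locate $T$ when $\overline V$ does. Part (iii) shows that the sum theorem fails, already for two normal cones, in reflexive spaces such as $\R^\N$ and $C^\infty[0,1]$. In a Banach space, subdifferentials of proper convex lower semicontinuous functions are identifiable \cite{FP}. Hence a Fr\'echet space is normable iff all its maximal monotone normal cones are identifiable.

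\section{Open problems}

\begin{enumerate}
\item Does a maximal monotone operator with convex domain satisfy (N1) at every point of $\DT$?
\item In Theorem \ref{main}(iii), is it enough to require monotonicity at the points of $D(T)$, while keeping the other conditions on $\DT$?
\item Is there a non-normable barreled space in which every maximal monotone operator is identifiable? By Theorem \ref{frechet}, it cannot be a Fr\'echet space.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BBWY} H. H. Bauschke, J. M. Borwein, X. Wang, and L. Yao. Every maximally monotone operator of Fitzpatrick--Phelps type is actually of dense type. \emph{Optim. Lett.}, 6:1875--1881, 2012.

\bibitem{BY} J. M. Borwein and L. Yao. Sum theorems for maximally monotone operators of type (FPV). arXiv:1305.6691, 2013.

\bibitem{Bot} R. I. Bo\c{t}. Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator. arXiv:2609.13906, 2026.

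\bibitem{CLMN} N. H. Chieu, G. M. Lee, B. S. Mordukhovich, and T. T. A. Nghia. Coderivative characterizations of maximal monotonicity for set-valued mappings. arXiv:1501.00307, 2015.

\bibitem{Eid} M. Eidelheit. Zur Theorie der Systeme linearer Gleichungen. \emph{Studia Math.}, 6:139--148, 1936.

\bibitem{FP} S. Fitzpatrick and R. R. Phelps. Some properties of maximal monotone operators on nonreflexive Banach spaces. \emph{Set-Valued Anal.}, 3:51--69, 1995.

\bibitem{Gossez} J.-P. Gossez. On the range of a coercive maximal monotone operator in a nonreflexive Banach space. \emph{Proc. Amer. Math. Soc.}, 35:88--92, 1972.

\bibitem{KKMM} P. D. Khanh, V. V. H. Khoa, J. E. Mart\'inez-Legaz, and B. S. Mordukhovich. Relationships between global and local monotonicity of operators. arXiv:2403.20227, 2024.

\bibitem{Klee51} V. L. Klee. Convex sets in linear spaces. \emph{Duke Math. J.}, 18:443--466, 1951.

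\bibitem{Klee63} V. L. Klee. On a question of Bishop and Phelps. \emph{Amer. J. Math.}, 85:95--98, 1963.

\bibitem{Rock} R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. \emph{Trans. Amer. Math. Soc.}, 149:75--88, 1970.

\bibitem{Simons} S. Simons. \emph{From Hahn--Banach to Monotonicity}. Lecture Notes in Mathematics 1693, Springer, second edition, 2008.

\bibitem{V06} M. D. Voisei. A maximality theorem for the sum of maximal monotone operators in non-reflexive Banach spaces. \emph{Math. Sci. Res. J.}, 10(2):36--41, 2006.

\bibitem{V16} M. D. Voisei. Location, identification, and representability of monotone operators in locally convex spaces. arXiv:1612.03346, 2016.

\bibitem{V19} M. D. Voisei. Maximal monotone normal cones in locally convex spaces. arXiv:1901.07722, 2019.

\bibitem{Yang} W. Yang. Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification. arXiv:2609.10487, 2026.

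\bibitem{Yao} L. Yao. The sum of a maximal monotone operator of type (FPV) and a maximal monotone operator with full domain is maximal monotone. arXiv:1005.2247, 2010.

\bibitem{Zag} D. Zagrodny. Approximate mean value theorem for upper subderivatives. \emph{Nonlinear Anal.}, 12:1413--1428, 1988.

\end{thebibliography}

\end{document}
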